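# Tractable Constraints for Deterministic Policies Are Unions of Entropic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which constraints on the distribution of total cost allow deterministic policies to be computed in polynomial time. Take any closed, monotone constraint on the joint law of a fixed number of total costs. No convexity, homogeneity, continuity or computability is assumed. We prove that finding a feasible policy is NP-hard unless the constraint is a union of *entropic* constraints, each of which bounds the mean, the worst case or an exponential moment of one weighted sum of the costs. Entropic constraints are time-space recursive (TSR). Hence, up to unions, the TSR condition behind McMahan's approximation scheme is necessary for distributional constraints. The result sharpens to a complete dichotomy for constraints preserved by mixing, and for tame constraints on a single cost.

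## 1 Introduction

Safety requirements in reinforcement learning come in many forms. A designer may bound the average fuel used, the probability that fuel or time runs out, or a tail risk of financial loss. The choice determines whether a safe policy can be computed at all. McMahan [1] gave a fully polynomial-time approximation scheme (FPTAS) for deterministic policies under every time-space recursive (TSR) criterion, including expectation, almost sure and anytime constraints. That paper asked whether TSR is necessary, and whether any special cases of multiple constraints are tractable.

Let $M$ be a constrained Markov decision process, and let $X^\pi\in\mathbb R^d$ be the random vector of total costs under a deterministic policy $\pi$. We consider maximizing the value $V^\pi_M$ subject to $\rho(X^\pi)\le B$, where $\rho$ is a monotone function of the law of $X^\pi$. We ask:

> *For which criteria $\rho$ can a feasible deterministic policy be found in polynomial time?*

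The failure of Bellman's equations does not settle this. For example, $\min\{\mathbb E X+1,\max X\}$ violates them and is still easy to optimize. A classification must rule out every algorithm, for criteria that have no formula and may be discontinuous.

**Past Work.** Hardness has been proved one criterion at a time: for chance constraints and quantiles [4, 5, 7], for variance [6], and for pairs of standard constraints [3]. A separate literature characterizes the criteria that admit dynamic programming. Kupper and Schachermayer [8] classify time-consistent law-invariant risk measures. Marthe, Garivier and Vernade [9] show that the continuous functionals optimized by distributional backward induction are the exponential utilities. Benyamine et al. [10] prove an analogue for model uncertainty. These are the closest results to ours, but they assume a recursion and do not exclude other algorithms.

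**Our Contributions.** We derive the recursion from polynomial-time solvability. Assuming $\mathrm P\ne\mathrm{NP}$, we prove the following for closed, monotone constraints.

1. Every tractable constraint on the joint law of $d$ total costs is a union of entropic, hence TSR, constraints (Theorem 1).
2. A constraint preserved by mixing is tractable only if it is a single entropic constraint (Theorem 2). This covers every conjunction of expectation, chance, almost sure and expected-utility constraints.
3. A tame constraint on one cost is tractable only if it is a *finite* union of entropic constraints (Theorem 3). Conversely, finite unions have an approximation scheme (Proposition 1).
4. Expectation and almost sure constraints are the only tractable scale-invariant constraints on one total cost. The anytime constraint is the only tractable constraint on the peak cost (Corollary 1).

The main idea is to treat a planner for $\rho$ as an oracle. Mixing queries with rapidly decreasing weights forces it to behave like a planner for one fixed, unknown utility function. Unless that utility is exponential, its optimal values have a kink that detects solutions of Subset Sum.

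### 1.1 Related Work

**Risk-Sensitive Planning.** Exponential utilities entered MDP theory with Howard and Matheson [11]. Infinite envelopes of them arise in entropic value-at-risk planning [12]. Allowing an inverse-polynomial budget violation makes many more constraints tractable [2]. Our lower bounds concern violations that are zero or exponentially small.

**Tractable Preferences.** Camara [13] derives separability of expected-utility preferences from computational tractability. That work concerns static choice among many goods.

**Techniques.** Our tilting step is a deterministic relative of isolation [20]. The functional equation for exponential utility goes back to Pfanzagl [19]. Section 5 uses the Markov–Krein principle [16], Matsui's idea of enforcing integrality with a parabola [14], and a ladder in the style of Melekopoglou and Condon [15].

## 2 Cost Criteria

This section defines the criteria we classify and what it means for one to be hard.

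**Constrained MDPs.** We use the tabular, finite-horizon model of [1], with rational data in binary and costs in $\mathbb Q^d$ for a fixed $d$. Policies are deterministic and may depend on the history. We describe MDPs as acyclic graphs of decisions, chance moves and payments, which convert to tabular form in polynomial time. A *mixture* of MDPs begins with an observed chance move that selects one of them.

**Laws.** A *law* is a finitely supported distribution on $\mathbb R^d$. It is *rational* if its atoms and probabilities are rational, in which case we also view it as an MDP without decisions. We write $\delta_x$ for a point mass, $\nu(u)=\mathbb E_{X\sim\nu}\,u(X)$, and $\mathbf 1=(1,\dots,1)$. Vectors are ordered coordinatewise, and $\mu\preceq\nu$ means that $X\le Y$ for some coupling of $X\sim\mu$ and $Y\sim\nu$.

**Definition 1 (Criterion).** A *criterion* is a real function $\rho$ on laws such that:

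- **(M)** $\mu\preceq\nu$ implies $\rho(\mu)\le\rho(\nu)$.
- **(T)** $\rho(X+t\mathbf 1)=\rho(X)+t$, and $\rho(0)=0$.
- **(L)** For each finite set $E$, $\rho$ is lower semicontinuous on the simplex $\Delta(E)$ of laws on $E$.

By (M) and (T), $|\rho(X)-\rho(Y)|\le\|X-Y\|_\infty$.

**Remark 1 (Generality).** Condition (T) is only a normalization. Let $\mathcal A$ be any nonempty proper set of laws that is downward closed under $\preceq$ and closed under convergence of atoms and probabilities. Then $\inf\{t: X-t\mathbf 1\in\mathcal A\}$ is a criterion up to an additive constant, and $\mathcal A$ is one of its sublevel sets.

**Objective.** The agent wants to solve
$$\max_\pi V^\pi_M\quad\text{s.t.}\quad\rho(X^\pi)\le B.\tag{CON}$$
Let $\rho^*(M)=\min_\pi\rho(X^\pi)$. *Access* to a real function means an oracle that returns it within $2^{-k}$, with $k$ in unary.

**Definition 2 (Hardness).** A criterion $\rho$ is *hard* if an NP-complete problem can be solved in deterministic polynomial time with access to $\rho^*$.

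Suppose an algorithm, in time $\mathrm{poly}(|M|,\log(1/\xi))$, either correctly reports infeasibility or returns a policy with $\rho\le B+\xi$. Bisection on $B$ then gives access to $\rho^*$. So a hard criterion admits no such algorithm, whatever its value guarantee, unless $\mathrm P=\mathrm{NP}$.

**Entropic Criteria.** For a probability vector $w\in\mathbb R^d$ and $\theta\in[-\infty,\infty]$, let
$$K_{w,\theta}(X)=\tfrac1\theta\log\mathbb E\,e^{\theta\,w\cdot X}.$$
At $\theta=-\infty,0,\infty$ this is the minimum, mean and maximum of $w\cdot X$. For a fixed law it is continuous in $(w,\theta)$. When $d=1$ we write $K_\theta$.

Put $e_\theta(y)=(e^{\theta y}-1)/\theta$ and $e_0(y)=y$, so that $e_\theta(K_{w,\theta}(X))=\mathbb E\,e_\theta(w\cdot X)$ for real $\theta$. In the notation of [1], $K_{w,\theta}$ is TSR for the scalar cost $w\cdot c$, with $\beta(p,y)=p\,e_\theta(y)$ and $\alpha(x,y)=e_\theta^{-1}(x+e_\theta(y))$. The case $\theta=\infty$ is the almost sure criterion. The value rounding of [1] therefore handles finite unions.

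**Proposition 1 (Finite unions).** Let $\rho=\min_{j\le m}(K_{w_j,\theta_j}+b_j)$, with $\theta_j>-\infty$ and polynomial-time computable parameters. Let rewards be nonnegative. In time $\mathrm{poly}(|M|,1/\epsilon,\log(1/\xi))$ one can correctly report that (CON) is infeasible, or find a policy with $\rho\le B+\xi$ and at least $1-\epsilon$ times the optimal value. If all $\theta_j\in\{0,\infty\}$ and all $w_j,b_j$ are rational, no violation is needed.

## 3 Corner Reductions

Here we show that a tractable criterion cannot reward hedging between two unacceptable laws.

**Exact Budgets.** Approximate values can stand in for exact feasibility tests, provided the reduction does not need to know the budget.

**Lemma 1 (Budgets).** Fix rationals $B_0<B_1$. Suppose one polynomial-time algorithm solves Subset Sum with an oracle for "$\rho^*(M)\le B$", for every $B\in[B_0,B_1]$. Then $\rho$ is hard.

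**Corners.** Let $\triangle=\{(x,y)\in\mathbb Q^2_{\ge0}:x+y\le1\}$. A *$\gamma$-corner* is a set $C\subseteq\triangle$ that is upward closed in $\triangle$, satisfies $x,y\ge\gamma$ throughout, and contains a point with $x+y\le1-4\gamma$.

A *probe* consists of points $v_0,v_1\in\triangle$ and nonnegative rationals $t_0,p_1,\dots,p_n$ with sum at most 1. It *hits* $C$ if $(1-t)v_0+tv_1\in C$ for some $t=t_0+\sum_{i\in I}p_i$ with $I\subseteq[n]$.

**Lemma 2 (Corners).** For each rational $\gamma>0$, one polynomial-time algorithm solves Subset Sum given an oracle saying which probes hit an arbitrary unknown $\gamma$-corner.

**Lemma 3 (No hedging).** Suppose $\rho$ is not hard. Let $P,Q,Z$ be rational laws with $P\preceq Z$ and $Q\preceq Z$. For all $(x,y)\in\triangle$ with $x+y<1$,
$$\rho\big(xP+yQ+(1-x-y)Z\big)\ge\min\{\rho(P),\rho(Q)\}.$$

## 4 Local Utilities

We now prove the main theorem. We first treat a single unknown utility, then extract such a utility from $\rho$.

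**Kinks.** For a function $u$, let $V_M(u)=\min_\pi\mathbb E\,u(X^\pi)$. Fix $a\in\mathbb Q^d$, and let $\Omega=\{x:x_j>a_j\text{ for all }j\}$ and $\Omega_1=\{x\ge a+\mathbf 1\}$. Call $u$ *exponential* if $u(x)=A+A'e_\theta(w\cdot x)$ on $\Omega_1$, with $A'>0$ and $\theta$ real.

**Lemma 4 (Kinks).** Fix rational laws $\mu,P$ on $\Omega_1$ and rationals $\Lambda\ge1$, $\tau_0\in(0,1]$, $\kappa\in(0,\frac12)$. Let $\mathcal U$ be a set of nondecreasing functions $u:\Omega\to[-\Lambda,\infty]$, compact under pointwise convergence, each satisfying
$$\mu(u)\le-\tau_0,\qquad P(u)=1,\qquad\mathbb E_{X\sim P}\,u(X-\kappa\mathbf 1)\ge0.\tag{N}$$
If no member of $\mathcal U$ is exponential, then one polynomial-time algorithm solves Subset Sum with access to $M\mapsto V_M(u)$, for an arbitrary unknown $u\in\mathcal U$. Each of its queries satisfies $|V_M|\le\Lambda$ on all of $\mathcal U$.

**Selecting a Utility.** A function on rational laws is *quasi-concave* if its value on a rational mixture is at least the smaller of its values on the two components. The unacceptable laws then form a convex set, which is described by a family of utilities. The planner may use a different utility for each query. The proof of the next lemma forces it to use only one.

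**Lemma 5 (Selection).** Suppose $\rho$ is not hard. Let $\varphi(\nu)=\rho((1-\eta)m+\eta\nu)$ for a rational law $m$ and rational $\eta\in(0,1]$. Assume $\varphi$ is quasi-concave on rational laws on $\{x\ge a\}$. Let $\mu,P$ be rational laws on $\Omega_1$ with
$$\varphi((1-t)\mu+tP)\le B_0<B_1<\varphi(P)$$
for rationals $B_0,B_1$ and $t\in(0,1)$. Then there are $w$ and a real $\theta$ such that $K_{w,\theta}(\mu)<K_{w,\theta}(Q)$ for every rational law $Q$ on $\Omega_1$ with $\varphi(Q)>B_1$.

**Separation.** Lemma 3 supplies quasi-concavity locally. This suffices when $\mu$ tolerates some probability of an unacceptable law.

**Lemma 6 (Tolerant case).** Suppose $\rho$ is not hard. Let $\mu,P,Q_1,\dots,Q_r$ be rational laws with
$$\rho((1-t)\mu+tP)\le B<\min\{\rho(P),\rho(Q_1),\dots,\rho(Q_r)\}$$
for some $B$ and rational $t\in(0,1)$. Then there are $w$ and a real $\theta$ with $K_{w,\theta}(\mu)\le K_{w,\theta}(Q_i)$ for all $i$.

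When nothing unacceptable is tolerated, the constraint locally depends only on the support. Corners then force the permitted region to be a half-space.

**Lemma 7 (Separation).** Suppose $\rho$ is not hard. Let $\mu,Q_1,\dots,Q_r$ be rational laws with $\rho(\mu)<\rho(Q_i)$ for all $i$. Then some $(w,\theta)$ satisfies $K_{w,\theta}(\mu)\le K_{w,\theta}(Q_i)$ for all $i$.

**Theorem 1 (Necessity of TSR).** Every criterion $\rho$ is either hard or of the form
$$\rho(X)=\min_{w,\ \theta\in(-\infty,\infty]}\big\{K_{w,\theta}(X)+b(w,\theta)\big\},\tag{ENT}$$
where $b(w,\theta)=\sup_X\{\rho(X)-K_{w,\theta}(X)\}\in[0,\infty]$. In the second case, $\{\rho\le B\}$ is the union of the TSR constraints $\{K_{w,\theta}\le B-b(w,\theta)\}$.

## 5 Dichotomies

Theorem 1 permits infinite unions, while Proposition 1 handles finite ones. This section closes the gap for two large classes.

**Multiple Constraints.** Any conjunction of constraints $\mathbb E\,g_i(X)\le B_i$ is preserved by mixing laws.

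**Theorem 2 (Conjunctions).** If $\{\rho\le0\}$ is closed under mixtures, then $\rho$ is hard or equals a single $K_{w,\theta}$.

**Tame Criteria.** Let $d=1$. Call $\rho$ *tame* if $R(x,p)=\rho((1-p)\delta_0+p\delta_x)$, for $x>0$ and $0<p<1$, is definable in an o-minimal expansion of the real exponential field. By Wilkie's theorem [18], this holds whenever $R$ has a first-order description using arithmetic, $\exp$, $\log$ and real constants.

For a tame criterion, an essentially infinite union produces a curved level set, and curvature is a further source of hardness.

**Lemma 8 (Curvature).** Let $\nu(s,t)=(1-s-t)\delta_0+s\delta_{x/2}+t\delta_x$ for a rational $x>0$. Suppose that near an interior point $(s_1,t_1)$, the function $\rho(\nu(s,t))$ is $C^3$ with $\partial_t\rho>0$. Let $t=\psi(s)$ be the level curve through that point. If $s_1$ and the level $B$ are rational and $\psi''(s_1)>0$, then $\rho$ is hard.

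**Theorem 3 (Tame dichotomy).** A tame criterion is hard or equals $\min_{j\le m}(K_{\theta_j}+b_j)$ for finitely many $\theta_j\in(-\infty,\infty]$.

**Corollary 1 (The classical constraints).** Let $d=1$. Tameness is not assumed.

1. If $\rho(cX)=c\rho(X)$ for all $c>0$, then $\rho$ is the expectation, the maximum, or hard.
2. Let $Y^\pi=\max_{t\in[H]}\sum_{h\le t}c_h$ be the peak cost. Deciding whether some policy has $\rho(Y^\pi)\le0$ is NP-hard under Turing reductions, unless $\rho$ is the maximum.

The three exceptions are exactly the expectation, almost sure and anytime constraints of [1].

## 6 Conclusions

Unless $\mathrm P=\mathrm{NP}$, a closed, monotone constraint on the law of total costs is tractable only if it is a union of TSR constraints on scalarized costs. For constraints preserved by mixing, and for tame constraints on one cost, this gives an exact classification.

**Future Work.** We have not determined which infinite unions are tractable outside these two classes. Our results do not cover non-monotone criteria, nested risk measures, or path-dependent criteria other than the peak. The classification for randomized policies must differ, since linear programming handles several expectation constraints.

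## A Proofs for Section 2

### A.1 Proof of Proposition 1

Treat each $j$ separately. Make all chance moves binary, and let $D$ be the number of nodes. At a chance node, costs combine by $\theta^{-1}\log(pe^{\theta y_1}+(1-p)e^{\theta y_2})$, or by its limit for $\theta\in\{0,\infty\}$. This map is monotone and 1-Lipschitz in the maximum norm. After factoring out the dominant term, it is computable to $k$ bits in polynomial time.

Process the nodes backwards. At each node, combine the policies listed at its successors. Record each exact value, and each cost with additional error at most $\eta=\xi/(4D)$. Keep the cheapest policy in each value class, the classes being $\{0\}$ and the intervals between consecutive powers of $1+\epsilon/D$. Values have polynomial bit length, so there are polynomially many classes.

By induction on the height $h$, recorded costs are within $h\eta$ of true costs. Also, every policy is matched by a listed one with at least $(1+\epsilon/D)^{-h}$ times its value and recorded cost at most its cost plus $h\eta$. Approximate $b_j$ within $\xi/4$ by $\hat b_j$. Over all $j$, return the most valuable listed policy whose recorded cost plus $\hat b_j$ is at most $B+\xi/2$, or report infeasibility if there is none. This gives both guarantees. In the rational case with $\theta_j\in\{0,\infty\}$, all arithmetic is exact. ∎

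## B Proofs for Section 3

A Subset Sum instance consists of positive integers $\omega_1,\dots,\omega_n$ with sum $W$, and an integer target $0\le T\le W$.

### B.1 A Technical Lemma

**Lemma 9 (Pinning).** Let $f,\ell$ be real functions on a nonempty set $U$, with $f$ bounded below and $|\ell|\le\Lambda$, where $\Lambda\ge1$. Let $G(\lambda)=\inf_U(f+\lambda\ell)$. Given rationals $\bar\lambda,\delta\in(0,1]$ and access to $G$ on $[0,\bar\lambda]$, one can compute in polynomial time $\lambda\in[0,\bar\lambda]$, $\tau\in[\bar\lambda\delta^2/(256\Lambda),\bar\lambda]$ and $\hat\ell$ such that
$$f(u)+\lambda\ell(u)\le G(\lambda)+\tau\ \Longrightarrow\ |\ell(u)-\hat\ell|\le\delta.$$

*Proof.* Take a power of two $N\in[16\Lambda/\delta,32\Lambda/\delta)$ and let $h=\bar\lambda/(2N)$. The slopes $s_i=(G((i+1)h)-G(ih))/h$, for $0\le i\le N$, lie in $[-\Lambda,\Lambda]$. Let $\hat s_i$ be estimates within $\delta/4$, computed once on demand.

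Halve the index range repeatedly, keeping the half over which $\hat s$ drops less. This finds $i$ with $\hat s_{i-1}-\hat s_i\le(\hat s_0-\hat s_N)/N\le\delta/4$. Put $\lambda=ih$, $\tau=h\delta/4$ and $\hat\ell=\hat s_i$. Any $u$ as in the statement satisfies $G(\lambda\pm h)\le G(\lambda)+\tau\pm h\ell(u)$. Hence $s_i-\delta/4\le\ell(u)\le s_{i-1}+\delta/4$, which gives the claim. ∎

### B.2 Proof of Lemma 1

Maintain an interval of budgets, initially $[B_0,B_1]$. On a query $M$, estimate $\rho^*(M)$ within one eighth of the interval's length. If the estimate is at most the midpoint, answer yes and keep the top quarter. Otherwise answer no and keep the bottom quarter. All answers so far are correct for every budget in the remaining interval. The required precision grows by two bits per query. ∎

### B.3 Proof of Lemma 2

For $\lambda\in[0,\gamma]$, let $G(\lambda)=\inf_C\,(x+(1+\lambda)y)$, which lies in $[2\gamma,1-3\gamma]$. For rational $c\in(0,1]$, let $I_c$ be the set of rational $t\in[0,1]$ with
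$$\big(c(1-t),\ ct/(1+\lambda)\big)\in C.$$
If $c<G(\lambda)$, then $I_c$ is empty. If $c>G(\lambda)+\zeta$, choose $(x,y)\in C$ with $x+(1+\lambda)y<c-\zeta$. By upward closure, $I_c$ contains all rationals in $[(1+\lambda)y/c,\,1-x/c]$, an interval longer than $\zeta$. So probes with weights $2^{-1},\dots,2^{-k}$, together with bisection on $c$, give access to $G$.

Let $\sigma=\gamma/(4W)$. Apply Lemma 9 on $C$ with $f=x+y$, $\ell=y$, $\bar\lambda=\gamma$ and $\delta=\gamma\sigma/4$. Compute a rational $c$ with $G(\lambda)+\tau/4<c\le G(\lambda)+\tau$, and put $t_*=(1+\lambda)\hat\ell/c$. Then
$$I_c\subseteq[t_*-\sigma/4,\ t_*+\sigma/4]\cap[\gamma,1-\gamma],$$
and $I_c$ contains all rationals of an interval of length $\tau/4$.

Probe this segment with $t_0=t_*-\sigma(T+\frac12)$, weights $\sigma\omega_i$, and further weights $\sigma2^{-1},\dots,\sigma2^{-k}$, where $\sigma2^{-k}\le\tau/4$. The probe is valid because $\sigma W=\gamma/4$. It reaches the points
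$$t_*+\sigma\Big(\sum_{i\in I}\omega_i-T+z\Big),$$
where $z$ ranges over a grid of spacing $2^{-k}$ in $[-\frac12,\frac12)$. Such a point lies in $I_c$ only if the subset sums to $T$. If some subset does, then some $z$ lands in $I_c$. ∎

### B.4 Proof of Lemma 3

Write $\nu(x,y)=xP+yQ+(1-x-y)Z$. Suppose $\rho(\nu(x_0,y_0))<B_0<B_1<\min\{\rho(P),\rho(Q)\}$ with $x_0+y_0<1$ and $B_0,B_1$ rational. For $B\in[B_0,B_1]$, the set $C_B=\{(x,y)\in\triangle:\rho(\nu(x,y))\le B\}$ is upward closed and contains $(x_0,y_0)$.

We have $\nu(x,y)\succeq(1-y)P+yQ$. By (L), the latter has $\rho>B_1$ for all small $y$. The same holds with $x$ and $y$ exchanged. So all $C_B$ are $\gamma$-corners for one $\gamma$.

To implement a probe, let chance select item $i$ with probability $p_i$, after which the agent chooses $\nu(v_0)$ or $\nu(v_1)$. With probability $t_0$ the law $\nu(v_1)$ is forced, and otherwise $\nu(v_0)$ is. This MDP is feasible exactly when the probe hits $C_B$. Lemmas 1 and 2 show that $\rho$ is hard, a contradiction. ∎

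## C Proofs for Section 4

### C.1 Two Observations

**Gluing.** Suppose each member of a compact class of oracles has a neighborhood on which one polynomial-time algorithm decides Subset Sum. Then one algorithm works for the whole class. Indeed, take a finite subcover, run each of its algorithms with a clock, and use self-reduction to obtain a candidate subset from each. Accept exactly when some candidate sums to $T$.

**Monotone integrals.** For uniformly bounded nondecreasing functions on a box, upper and lower Riemann sums on the $N^d$ grid differ by $O(1/N)$, by telescoping along diagonals. Such functions are therefore continuous almost everywhere. Their integrals against a fixed bounded kernel are uniform limits of finite combinations of point values, and so are continuous under pointwise convergence.

### C.2 Proof of Lemma 4

Let $J=[-\kappa,0]^d$. For $u\in\mathcal U$ and $x\in J$, define
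$$f_0(x)=\mathbb E_\mu\,u(X+x),\qquad f_1(x)=\mathbb E_P\,u(X+x),\qquad f_q=(1-q)f_0+qf_1.$$
By (N), $h=f_1-f_0$ lies in $[\tau_0,1+\Lambda]$. For rational $c\in\Omega+\kappa\mathbf 1$ and rational $0<\beta\le\tau_0/(2+2\Lambda)$, let
$$g(x)=\min\{f_1(x),\ (1-\beta)f_{1/2}(x)+\beta u(x+c)\},$$
$$r(x)=\frac{g(x)-f_0(x)}{h(x)}=\min\Big\{1,\ \frac12+\beta\,\frac{u(x+c)-f_{1/2}(x)}{h(x)}\Big\}\in[0,1].$$
For rational $q\in[0,1]$, both $f_q(x)$ and $g(x)$ are optimal values of fixed small MDPs entered with cost $x$ already paid. They are nondecreasing and bounded in absolute value by $\Lambda$.

**Step 1: If $r$ is almost everywhere constant for all $c,\beta$, then $u$ is exponential.**

First, $u$ is finite. Otherwise, moving in direction $\mathbf 1$ from an atom of $\mu$, there is a point where $u$ passes from finite to infinite. Choose $c$ with that point near the center of $c+J$. Then $r=1$ near the upper corner of $J$, while for small $\beta$ we have $r<1$ near the lower corner.

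So $u$ is bounded on each $c+J$, and taking $\beta$ small gives $u(x+c)-f_{1/2}(x)=\gamma_c h(x)$ almost everywhere, for constants $\gamma_c$. Convolve with a smooth probability density of radius less than $\kappa/4$. Call the smoothed $u$ and $h$ by the names $v$ and $\bar h$. Let $J'=[-3\kappa/4,-\kappa/4]^d$, with center $x_0$. For $x\in J'$,
$$v(x+c)-v(x+c')=\big(v(x_0+c)-v(x_0+c')\big)\,\bar h(x)/\bar h(x_0).$$
By continuity this holds for real $c,c'$ as well. Differentiate in $c$, and then in $x$ at $x_0$. With $\zeta=\nabla\bar h(x_0)/\bar h(x_0)$, this gives
$$\nabla^2v=(\nabla v)\,\zeta^{\top}\quad\text{on }\Omega'=\Omega+\tfrac\kappa2\mathbf 1.$$
Thus $\nabla v(y)=e^{\zeta\cdot y}p$ for a constant vector $p\ge0$, which is nonzero because $\bar h>0$. The Hessian is symmetric, so $\zeta$ is a multiple of $p$. Hence $v=A+A'e_\theta(w\cdot y)$ on $\Omega'$.

On $J'$, the function $\bar h$ is now proportional to $e^{\theta w\cdot x}$ and lies in $[\tau_0,1+\Lambda]$. This bounds $\theta$ independently of the smoothing radius. Local boundedness of $u$ then bounds $A$ and $A'$. Shrink the radius along a subsequence on which the parameters converge. We get $u=A+A'e_\theta(w\cdot y)$ at all continuity points in $\Omega'$, and by monotonicity on all of $\Omega'\supseteq\Omega_1$. Finally, $A'>0$ since $h>0$.

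**Step 2: A stable crossing.**

By gluing, it suffices to treat a neighborhood of one $u_0\in\mathcal U$. By Step 1, fix $c,\beta$ for which its ratio $r$ is not almost everywhere constant. Let $Z$ have independent coordinates, each a sum of two independent uniform variables on $[-\eta,\eta]$. Write $\tilde f(x)=\mathbb Ef(x+Z)$ wherever $x+Z$ stays in $J$.

The density of $Z$ has bounded first derivatives, and its second derivatives are finite measures. So $\tilde g$, $\tilde f_q$ and their gradients are $L$-Lipschitz, with one constant $L$ for all $u\in\mathcal U$. Their values and gradients at a point depend continuously on $u$.

For a small rational $\eta$, the ratio $(\tilde g-\tilde f_0)/\tilde h$ of $u_0$ is nonconstant. So along some axis-parallel line through a rational point, it has nonzero derivative at a point where its value $q\in[0,1]$ is rational. Parametrize that line by its free coordinate $y$, and let $D_u=\tilde g-\tilde f_q$. Then $D_{u_0}$ has a simple zero.

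By continuity in $u$ and the uniform Lipschitz bound, there are a neighborhood of $u_0$, a rational interval $I$ and $\gamma>0$ with the following property. For every $u$ in the neighborhood, $|D_u'|\ge\gamma$ on $I$ with a fixed sign, and $D_u$ has a zero $y_u$ in the middle third of $I$.

**Step 3: Detecting a subset.**

Let $S=\sum_i\xi_i\omega_i-T$ for independent fair bits $\xi_i$. For $0<\delta\le|I|/(3W+6)$, put
$$\psi=\min\{\tilde g,\tilde f_q\}=\tfrac12(\tilde g+\tilde f_q)-\tfrac12|D_u|,\qquad\Phi(y)=\mathbb E\,\psi(y+\delta S).$$
The quantity $\Phi(y)$ is the optimal value of the following process. Pay the point with parameter $y+\delta S$, using $n$ observed coin flips. Then commit to $g$ or $f_q$, pay $Z$, and run the chosen MDP. Replace each of the $2d$ uniform variables by a grid of $2^k$ points, generated by $k$ coin flips. By monotonicity this changes the value by $O(2^{-k})$.

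We thus have access to $\Phi$, and similarly to $D_u$. All queries enter the small MDPs at a point of $J$, so their values are bounded by $\Lambda$ on $\mathcal U$.

Consider the second difference of $\psi$ with step $\delta$ at $y_u+j\delta$, for an integer $j$. If $j\ne0$, then $\psi$ equals one smooth function across the three points, so the difference has magnitude at most $L\delta^2$. If $j=0$, it is at most $L\delta^2-\gamma\delta$. Therefore
$$\Phi(y_u+\delta)-2\Phi(y_u)+\Phi(y_u-\delta)\ \begin{cases}\ge-L\delta^2&\text{if no subset sums to }T,\\ \le L\delta^2-\gamma\delta2^{-n}&\text{otherwise.}\end{cases}$$
Bisection on $D_u$ locates $y_u$ within $\delta^2$, so we can compute the left side within $O(\delta^2)$. Taking $\delta$ to be a small constant times $2^{-n}/W$ separates the two cases. ∎

### C.3 Proof of Lemma 5

The function $\varphi$ inherits (M), (L) and the Lipschitz bound. Extend it to nonzero measures by normalizing. Choose rationals $\Lambda\ge1$ and $\kappa\in(0,\frac12)$ such that $\varphi>B_1$ both on $\Lambda P+\delta_a$ and on $P$ shifted by $-\kappa\mathbf 1$.

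For $B\in[B_0,B_1]$, call a rational law $Q$ on $\Omega$ *bad* if $\varphi(Q)>B$. Let $U_B$ consist of the nondecreasing $u:\Omega\to[-\Lambda,\infty]$ with $P(u)=1$ and $Q(u)\ge0$ for all bad $Q$. This set is compact by Tychonoff's theorem, and $U_B\subseteq U_{B_1}$.

**Duality.** *If a rational law $\nu$ on $\Omega$ is not bad and its support contains that of $P$, then $\nu(u)\le0$ for some $u\in U_B$.*

Let $D$ be the set of points of $\Omega$ lying below some atom of $\nu$. Take a finite rational set $E$ with $\operatorname{supp}\nu\subseteq E\subseteq D$. Consider the convex cone generated by the bad laws on $E$ and the differences $\delta_y-\delta_x$ with $x\le y$ in $E$.

If $\nu$ were in this cone, it would be a rational combination of generators. Then $\nu\succeq Q$ for a rational mixture $Q$ of bad laws, and $\nu$ would be bad by quasi-concavity. So some nonzero $u\in\mathbb R^E$ is nonnegative on the cone and has $\nu(u)\le0$.

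This $u$ is nondecreasing. Since $\Lambda P+\delta_x$ is bad, $u(x)\ge-\Lambda P(u)$ on $E$. If $P(u)=0$, then $u\ge0$, so $u$ vanishes on $\operatorname{supp}\nu$ and hence on $E$, which is impossible. We can therefore normalize $P(u)=1$.

Extend $u$ by $u(x)=\min\{u(e):e\in E,\ e\ge x\}$, which is $\infty$ outside $D$. Then $Q(u)\ge0$ for every bad $Q$ whose atoms in $D$ lie in $E$. Any finitely many constraints can thus be met, and compactness proves the claim.

**Computing infima.** Let $\tau_0=\min\{1,t/(2-2t)\}$. Duality gives $\inf_{U_B}\mu(u)\le-2\tau_0$. Let $U'_B=\{u\in U_B:\mu(u)\le-\tau_0\}$ and $\mathcal U=U'_{B_1}$. Members of $\mathcal U$ satisfy (N). If one is exponential, then $\mu(u)<0\le Q(u)$ proves the lemma. Assume none is. We show that $\rho$ is hard.

Consider a function $F(u)=\mu(u)+\sum_i\lambda_iV_{M_i}(u)$, where $|V_{M_i}|\le\Lambda$ on $\mathcal U$, $\lambda_i\ge0$, and $\Lambda\sum_i\lambda_i\le\tau_0/2$. Outside $U'_B$ we have $F\ge-3\tau_0/2$, while $\inf_{U'_B}F\le-3\tau_0/2$. So $F$ has the same infimum over $U_B$ and $U_B'$, and it lies in $[-2\Lambda,0)$.

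For rational $s>0$, mix $\mu$, the $M_i$ and $P$ with weights proportional to $1$, $\lambda_i$ and $s$. If $\inf F+s<0$, some policy has a law with negative expectation under some $u\in U_B$, so that law is not bad. Conversely, if some policy's law is not bad, duality gives $\inf F+s\le0$. Bisection on $s$ therefore gives access to $\inf F$, using only feasibility queries for $\rho$ at budget $B$.

**Simulating one utility.** Run the algorithm of Lemma 4, starting from $F_0(u)=\mu(u)$. Suppose its $j$th query asks for $V_{M_j}$ within $\delta_j$. Apply Lemma 9 on $U_B'$ with $f=F_{j-1}$, $\ell=V_{M_j}$, $\bar\lambda=\tau_{j-1}/(4\Lambda)$ and $\delta=\delta_j$. It returns $\lambda_j,\tau_j,\hat\ell_j$. Answer $\hat\ell_j$, and set $F_j=F_{j-1}+\lambda_jV_{M_j}$.

Since $\tau_j\le\tau_{j-1}/4$, the bound on $\sum_i\lambda_i$ holds throughout. Bit lengths grow additively with each query, so the simulation takes polynomial time.

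Since $\tau_j+2\Lambda\lambda_j\le\tau_{j-1}$, every $\tau_j$-minimizer of $F_j$ is a $\tau_{j-1}$-minimizer of $F_{j-1}$. Thus any near-minimizer of the last $F_j$ is a single $u\in\mathcal U$ for which all answers were accurate. The algorithm therefore solves Subset Sum. It does not depend on $B$, so Lemma 1 shows that $\rho$ is hard. ∎

### C.4 Proof of Lemma 6

Choose rational $a,z$ so that all atoms lie between $a+\mathbf 1$ and $z$. Write $\nu^s=s\delta_a+(1-s)\nu$ and $m_y=(1-y)\mu+yP$. By (L), fix a small rational $s>0$ such that $\rho(Q_i^s)>B$ for all $i$, and $\rho(m_y^s)>B$ for all $y\in[1-s,1]$. By (M), $\rho(m_t^s)\le B$.

Let $\eta=s/2$. Define $y_0=t$ and $y_{j-1}=(1-\eta)y_j+\eta t/2$. This sequence increases without bound, in steps of at most $s$ while it is below 1. So there is a first $j$ with $\rho(m^s_{y_j})>B$, and $y_j\le1$. Put $P'=m_{y_j}$ and
$$\mathcal L(\nu)=\big((1-\eta)P'+\eta\nu\big)^s,\qquad\varphi=\rho\circ\mathcal L.$$
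Then $\varphi(m_{t/2})\le B<\varphi(P')$, and $m_{t/2}$ lies strictly between $\mu$ and $P'$. Choose rationals $B\le B_0<B_1$ below $\varphi(P')$ and all $\rho(Q_i^s)$.

We check that $\varphi$ is quasi-concave. Let $\nu_1,\nu_2$ be rational laws on $\{x\ge a\}$, and let $\lambda\in(0,1)$ be rational. Put $\nu_i'=(1-\epsilon)\nu_i+\epsilon\delta_a$ and $Z=\mathcal L(\nu_1+\nu_2-\delta_a)$. Since $s\ge\eta$, $Z$ is a law, and it dominates both $\mathcal L(\nu_i')$. For $0<\epsilon'\le\epsilon\min\{\lambda,1-\lambda\}$,
$$(1-\epsilon')\big(\lambda\mathcal L(\nu_1')+(1-\lambda)\mathcal L(\nu_2')\big)+\epsilon'Z\ \preceq\ \mathcal L\big(\lambda\nu_1+(1-\lambda)\nu_2\big).$$
Indeed, the left side puts no more weight on either $\nu_i$, and puts the remainder on $a$. Lemma 3 gives $\varphi(\lambda\nu_1+(1-\lambda)\nu_2)\ge\min_i\varphi(\nu_i')$. Let $\epsilon\to0$ through rationals and use (L).

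Lemma 5 now provides $w$ and a real $\theta$. Let $Q_{i,\epsilon}=(1-\epsilon)Q_i+\epsilon\delta_z$. Lemma 3, applied to $(P')^s$, $Q_i^s$ and their upper bound $(\delta_z)^s$, shows that $\varphi(Q_{i,\epsilon})>B_1$. Hence $K_{w,\theta}(\mu)<K_{w,\theta}(Q_{i,\epsilon})$ for every rational $\epsilon\in(0,1)$. Let $\epsilon\to0$. ∎

### C.5 Proof of Lemma 7

Let all atoms lie in $[-R,R]^d$ for a rational $R>0$. Put $a=-6R\mathbf 1$ and $\nu^s=s\delta_a+(1-s)\nu$. Choose rationals $B_0,B_1$ and $s\in(0,1)$ with $\rho(\mu)\le B_0<B_1<\rho(Q_i^s)$ for all $i$.

If Lemma 6 applies to $\mu^s$ and the $Q_i^s$ for some $P,t,B$, we are done, since for real $\theta$ the common component $s\delta_a$ cancels. Otherwise, for all $B\in[B_0,B_1]$, rational $P$ and rational $t\in(0,1)$,
$$\rho((1-t)\mu^s+tP)\le B\ \Longrightarrow\ \rho(P)\le B.\tag{1}$$

**Only supports matter.** Call a finite rational set $E$ *safe* if every rational law on $E\cup\operatorname{supp}\mu$ has $\rho\le B$. For a rational law $\nu$ on $\{x\ge a\}$, let $\nu'=(1-\frac s2)\mu+\frac s2\nu$. We claim that $\rho(\nu')\le B$ exactly when $\operatorname{supp}\nu$ is safe.

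One direction is immediate. For the other, any rational $P$ on $\operatorname{supp}\nu'$ satisfies $(1-t)\mu^s+tP\preceq\nu'$ for small $t$, so (1) applies. In particular, $\operatorname{supp}\mu$ is safe. One feasibility query thus tells whether an MDP with total costs at least $a$ has a policy with safe support.

**Simulating one region.** Let $\mathcal X$ be the set of nondecreasing $\chi:\mathbb R^d\to\mathbb R$ with $\chi(x+t\mathbf 1)=\chi(x)+t$ and
$$\max_{\operatorname{supp}\mu}\chi\le0\le\max_{\operatorname{supp}Q_i}\chi\quad\text{for all }i.$$
These functions are 1-Lipschitz, with $|\chi|\le2R$ on $[-R,R]^d$. So $\mathcal X$ is compact under locally uniform convergence.

We can answer queries "does $M$ have a policy supported in $\{\chi\le0\}$?" consistently with a single $\chi\in\mathcal X$, as follows. Keep a list of the queries answered yes. Answer yes to $M$ exactly when the uniform mixture of $M$ and the list has a policy with safe support.

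At the end, let $E$ be $\operatorname{supp}\mu$ together with a safe support for the final list. Define $\chi(x)=\min_{e\in E}\max_j(x_j-e_j)$. By (M), every rational law on $\{\chi\le0\}$ has $\rho\le B$. Hence $\chi\in\mathcal X$. The yes answers are correct by the choice of $E$. A query answered no has no policy supported in $\{\chi\le0\}$, since otherwise it could have been added to the list.

**The region is a half-space.** If some $\chi\in\mathcal X$ is affine on $[-R,R]^d$, its gradient is a probability vector $w$, and the lemma holds with $\theta=\infty$.

Otherwise, each $\chi_0\in\mathcal X$ differs from its chord at the midpoint of some $p,q\in[-R,R]^d$. Subtract multiples of $\mathbf 1$ from $p$ and $q$, and perturb them. We obtain rational $p,q\in[-6R,6R]^d$ at which $\chi_0$ has the same strict sign, opposite to its strict sign at their midpoint. Write $\Pi(x,y)=xp+yq+(1-x-y)z$.

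- If $\chi_0(p)>0$, let $z=6R\mathbf 1$ and $C=\{(x,y)\in\triangle:\chi(\Pi(x,y))\le0\}$.
- If $\chi_0(p)<0$, let $z=-6R\mathbf 1$ and $C=\{(x,y)\in\triangle:\chi(\Pi(x,y))>0\}$.

For some fixed $\gamma$ and all $\chi$ near $\chi_0$, the set $C$ is a $\gamma$-corner. Implement a probe by a chain that pays $\Pi((1-t_0)v_0+t_0v_1)$, and then pays $p_i(\Pi(v_1)-\Pi(v_0))$ for each selected item. In the first case the agent selects the items, and the probe hits exactly when the answer is yes. In the second case fair coins select them, and it hits exactly when the answer is no. Lemma 2, gluing and Lemma 1 show that $\rho$ is hard, a contradiction. ∎

### C.6 Proof of Theorem 1

Suppose $\rho$ is not hard, and fix a rational law $\mu$. The space of pairs $(w,\theta)$ with $\theta\in[-\infty,\infty]$ is compact. By Lemma 7, one pair satisfies $K_{w,\theta}(\mu)\le K_{w,\theta}(Q)$ for all rational $Q$ with $\rho(Q)>\rho(\mu)$. Apply this to $X+t\mathbf 1$, where $X$ has a rational law and $t>\rho(\mu)-\rho(X)$ is rational. We get
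$$\rho(X)-K_{w,\theta}(X)\le\rho(\mu)-K_{w,\theta}(\mu).$$
So (ENT) holds on rational laws, with $b$ defined by a supremum over rational laws and with $\theta=-\infty$ allowed for now.

The function $b$ is nonnegative and lower semicontinuous. The laws $p\delta_0+(1-p)\delta_{x\mathbf 1}$, with $p\to0$ and $x$ large, show by (L) that $b(w,-\infty)=\infty$. So the minimum is attained for every law. For laws on a fixed finite set, the minimizers stay in a compact set that avoids $\theta=-\infty$. There $K$ is jointly lower semicontinuous in the parameters and the probabilities. Hence the right side of (ENT) is a criterion.

Two criteria that agree on rational laws agree everywhere. Atoms can be made rational by the Lipschitz bound. Probabilities can be rounded down, with the leftover mass moved to a lower atom, and (M) and (L) give convergence. So (ENT) holds for all laws, and the supremum defining $b$ may be taken over all laws. ∎

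## D Proofs for Section 5

### D.1 A Technical Lemma

**Lemma 10 (Two atoms).** Let $d=1$. For each law $\nu$ and real $\theta_0$, some law $\nu'$ with at most two atoms satisfies $K_\theta(\nu')\ge K_\theta(\nu)$ for all $\theta$, with equality at $\theta_0$.

*Proof.* Let $\nu$ have distribution function $F$ and extreme atoms $a<z$. Then $\nu(e_\theta)=e_\theta(z)-\int_a^zF(s)e^{\theta s}ds$. Choose $G=q\,1_{[y,z)}$ so that $(F-G)e^{\theta_0s}$ integrates every affine function to zero on $[a,z]$. To find $y$, match the barycenters of $Fe^{\theta_0s}$ and $Ge^{\theta_0s}$. The latter moves continuously to $z$ as $y\to z$, and at $y=a$ it is at most the former because $F$ is nondecreasing. Then choose $q$ to match the masses.

If $q>1$, then $\int(F-G)(y-s)e^{\theta_0s}ds>0$, a contradiction. So $\nu'=q\delta_y+(1-q)\delta_z$ is a law. The function $F-G$ is nonpositive on an interval and nonnegative outside it. The convex function $e^{(\theta-\theta_0)s}$, minus its chord over that interval, has the same sign pattern. (Use the tangent if the interval is degenerate.) Hence $\int(F-G)e^{\theta s}ds\ge0$, with equality at $\theta_0$. Infinite $\theta$ follows by limits. ∎

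### D.2 Proof of Theorem 2

Suppose $\rho$ is not hard. By Theorem 1, $\mathcal A=\{\rho\le0\}$ is the union of the sets $H_{w,\theta}=\{K_{w,\theta}+b(w,\theta)\le0\}$, so its complement is closed under mixtures. By compactness of the parameter space, it suffices to put any $\mu_1,\dots,\mu_k\in\mathcal A$ in a single $H_{w,\theta}$. Then $\mathcal A=H_{w,\theta}$ for one pair, and (T) gives $\rho=K_{w,\theta}$.

If $b=\infty$ for all real $\theta$, the average of the $\mu_i$ lies in some $H_{w,\infty}$, and so does each $\mu_i$.

Otherwise, let $E$ contain their atoms, a point $z$ with $\rho(\delta_z)>0$, and a point low enough that $\mathcal A\cap\Delta(E)$ has nonempty interior. This closed set and its complement in $\Delta(E)$ are convex. So it is cut out by a half-space whose boundary contains a law $\nu$ of full support.

Choose $H_{w,\theta}$ containing $\nu$. Since $\delta_z\notin\mathcal A$, $\theta$ is real, so $H_{w,\theta}$ is also a half-space. It lies inside $\mathcal A$ and contains the boundary point $\nu$, which is interior to $\Delta(E)$. The two half-spaces therefore coincide on $\Delta(E)$. ∎

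### D.3 Proof of Lemma 8

We reduce from 3SAT with $n$ variables and $m$ clauses.

**A ladder.** Take states $A_k,B_k$ for $0\le k\le n$, with auxiliary payoffs in $\mathbb R^2$. The payoffs at $A_0$ and $B_0$ are $(1,0)$ and $(-1,0)$. For $k\ge1$ they are $(0,3\cdot4^{-k})$ and $(0,-4^{-k})$. From $A_k$ the agent chooses $\sigma_k=1$, leading to $A_{k-1}$, or $\sigma_k=-1$, leading to $B_{k-1}$. From $B_k$ a fair coin chooses between the same two states.

Let $h_k=\sigma_1\cdots\sigma_k2^{-k}$ and $z_k=\sum_{j=1}^kh_j$. The expected total payoffs from $A_k$ and $B_k$ are
$$(z_k,z_k^2)\pm h_k(1,2z_k).$$
This holds for $k=0$. For the inductive step, write $z=z_{k-1}$ and $h=h_k$. The two payoffs are $(z+2h,\ z^2+4hz+3h^2)$ and $(z,\ z^2-h^2)$, as claimed. Starting at $A_n$ or $B_n$ with equal probability thus yields $(z_n,z_n^2)$. Distinct $\sigma$ give values of $z_n$ at least $2^{1-n}$ apart.

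**Clauses.** Draw a clause uniformly. The agent picks one of its literals and enters a copy of the ladder in which the corresponding $\sigma_i$ is fixed to satisfy it. Expected payoffs of history-dependent policies are mixtures of those of Markov deterministic policies [21]. So every policy has expected payoff $(S,Y)=\mathbb E(z_n,z_n^2)$, for a random $\sigma$ that satisfies the drawn clause.

Thus $Y-S^2=\operatorname{Var}z_n$. If the formula is satisfiable, this can be made zero. If not, no $\sigma$ has probability above $1-1/m$. Two independent copies then differ with probability at least $1/m$, so $Y-S^2\ge4^{-n}/m$.

**Matching the curve.** Bisection with the oracle gives access to $\psi$ near $s_1$. For a small rational $\epsilon$, compute $\psi(s_1)$ and $\psi(s_1\pm\epsilon)$ within $\epsilon^3$. Central differences give a rational affine map
$$\Gamma(S,Y)=\big(s_1+\epsilon S,\ \psi(s_1)+\epsilon\psi'(s_1)S+\tfrac12\epsilon^2\psi''(s_1)Y\big),$$
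up to errors $O(\epsilon^3)$ in its coefficients.

At level $k$ of the ladder, stop with probability $1/(k+1)$. Each level is then the stopping level with probability $1/(n+1)$, independently of the moves. On stopping at a state with payoff $v$, pay a cost drawn from $\nu(\Gamma((n+1)v))$. This is a law when $\epsilon n$ is small. The total cost has law $\nu(s,t)$ with $(s,t)=\Gamma(S,Y)$, and Taylor's theorem gives
$$t-\psi(s)=\tfrac12\epsilon^2\psi''(s_1)(Y-S^2)+O(\epsilon^3).$$
Locally, $\rho-B$ equals $t-\psi(s)$ times a factor between two positive constants. Take $\epsilon$ to be a small constant times $4^{-n}/m$. Then $\rho^*$, computed within $\epsilon^3$, decides satisfiability. ∎

### D.4 Proof of Theorem 3

We use smooth cell decomposition [17, §4]. For each $k$, the domain of finitely many definable functions on an open set contains finitely many connected open sets, with dense union, on which all the functions are $C^k$.

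Suppose $\rho$ is tame and not hard. By (ENT) and Lemma 10, $b(\theta)$ is a supremum over two-point laws for real $\theta$, and $b(\infty)=0$. So $b$ is definable, as is the least minimizer $\theta^*(x,p)$ in (ENT) for two-point laws. Decompose so that on each open cell $R$ is $C^1$, and $\theta^*$ is either identically $\infty$ or real and $C^1$.

**Case 1: $\theta^*$ is constant on every open cell.** Let $\rho'\ge\rho$ be the minimum of $K_\theta+b(\theta)$ over these finitely many constants. By (ENT), $R$ is continuous, so $\rho'=\rho$ on all laws with at most two atoms. Let $\nu$ be any law, with minimizer $\theta_0$. Take $\nu'$ from Lemma 10, or the point mass at $\max\nu$ if $\theta_0=\infty$. Then
$$\rho'(\nu)\le\rho'(\nu')=\rho(\nu')\le K_{\theta_0}(\nu')+b(\theta_0)=\rho(\nu).$$
So $\rho=\rho'$, as required.

**Case 2: $\theta^*$ is nonconstant on an open cell.** Its image contains an interval. Choose a rational $(x,p)$ in the cell such that $b$ is $C^4$ near $\theta_0=\theta^*(x,p)$. Every minimizer $\theta$ at this point satisfies
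$$\partial_xR=\partial_xK_\theta=\frac{pe^{\theta x}}{1-p+pe^{\theta x}}.$$
The right side is strictly increasing in $\theta$, so $\theta_0$ is the only minimizer. Differentiating the identity $\partial_\theta(K+b)|_{\theta^*}=0$ in $x$ gives
$$\partial_\theta^2(K+b)\,\partial_x\theta^*=-\partial_\theta\partial_xK\ne0.$$
So $\partial^2_\theta(K+b)>0$ at $\theta_0$.

Now consider the laws $\nu(s,t)$ of Lemma 8 near $(0,p)$. By compactness, their minimizers are near $\theta_0$. By the implicit function theorem, the minimizer is unique and $C^3$ in $(s,t)$. Hence $\rho$ is $C^3$, with the same gradient as $K_\theta$ at the minimizer. We have
$$\frac{e_\theta(K_\theta(\nu(s,t)))}{e_\theta(x)}=t+s\lambda(\theta),\qquad\lambda(\theta)=\frac1{1+e^{\theta x/2}}.\tag{2}$$
So $\partial_t\rho>0$, and level curves have slope $-\lambda(\theta)$. Take a level curve $t=\psi(s)$ with rational level, in the region $s>0$. The function $\psi$ is convex, because $\{\rho>B\}$ is closed under mixtures.

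Suppose $\psi$ were affine on an interval. Since $\lambda'<0$, the minimizer $\theta$ would be constant there. So would $K_\theta=B-b(\theta)$ and $\partial_\theta K_\theta=-b'(\theta)$. Differentiating (2) in $\theta$ would then make $s\lambda'(\theta)$ constant, which is false. Thus $\psi''>0$ at some rational point, and Lemma 8 shows that $\rho$ is hard. So Case 2 cannot occur. ∎

### D.5 Proof of Corollary 1

**Part 1.** Suppose $\rho$ is not hard. Since $K_\theta(cX)=cK_{c\theta}(X)$, we have $b(\theta)=c\,b(c\theta)$. So on each open half-line, $b$ is a constant (possibly infinite) divided by $|\theta|$. By (ENT), $\rho$ is tame. Theorem 3 then gives, for all $c>0$,
$$\rho(X)=\rho(cX)/c=\min_j\{K_{c\theta_j}(X)+b_j/c\},$$
where $\min_jb_j=0$. As $c\to0$, only terms with $b_j=0$ remain. The limit is $K_0$ if one of them has real $\theta_j$, and $K_\infty$ otherwise.

**Part 2.** If $\rho\ne K_\infty$, some law $\mu$ has $\rho(\mu)\le0<x$, where $x$ is its largest atom. Fix a rational $c\le0$ below all its atoms, and define
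$$\rho_c(X)=\min\{t:\rho(\max\{c,X-t\})\le0\}.$$
This is a criterion. Given $M$, build an MDP that pays $c$, pays $-L$, runs $M$, and finally pays $L-c-t$. For large $L$ its peak cost is $\max\{c,X^\pi-t\}$. So the peak problem gives access to $\rho_c^*$ by bisection on $t$, and it suffices to show that $\rho_c$ is hard.

Suppose instead that $\rho_c$ satisfies (ENT). Let $X_p$ equal $x$ with probability $p$, and $c-1$ otherwise. Then $\rho_c(X_p)$ is continuous on $(0,1)$, at most zero at $p=\mu(\{x\})$, and positive near $p=1$ by (L). Choose $p$ with $\rho_c(X_p)=0$. Its minimizer $\theta$ is real, because $K_\infty(X_p)=x>0$.

Lowering the atom $c-1$ to $c-2$ therefore gives $X'$ with $\rho_c(X')<0$. So $\rho(\max\{c,X'+t\})\le0$ for some $t\in(0,1)$. But $\max\{c,X'+t\}$ and $\max\{c,X_p+t\}$ have the same law. Hence $\rho_c(X_p)\le-t$, a contradiction. ∎
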